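# On Decoupled PAC RL with Rich Observations: Two Actions versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an actor and a critic must communicate in PAC reinforcement learning with rich observations. The actor knows a class containing the optimal policy, and the critic knows a class containing the optimal value function. Both see all the data and have unlimited computation. With deterministic hidden dynamics, the VALOR algorithm of Dann et al. shows that polynomial communication suffices. With stochastic hidden dynamics, we show that the answer depends on the number of actions. For two actions, we give an algorithm with polynomial sample and communication complexity that assumes only realizability. For three actions and 23 hidden states per level, every algorithm needs either exponentially many episodes or communication linear in the size of the classes. The lower bound applies to every collection of oracles that access the two classes separately.

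## 1 Introduction

We consider episodic reinforcement learning (RL) in which a few hidden states generate rich observations. The learner has a policy class $\Pi$ containing an optimal policy and a class $\mathcal G$ containing the optimal value function. These assumptions suffice for polynomial sample complexity, through the OLIVE algorithm [3]. However, OLIVE searches over pairs in $\Pi\times\mathcal G$.

Dann et al. [1] avoid the joint search when the hidden dynamics are deterministic. Their algorithm, VALOR, alternates between optimizing over $\Pi$ and optimizing over $\mathcal G$. For stochastic dynamics, they show that OLIVE cannot be implemented with their oracles, and they give examples that defeat several rules which treat the two classes separately.

Such results concern particular oracles and particular rules. They do not say whether the separation itself has a cost. To isolate that cost, we give $\Pi$ to an *actor* and $\mathcal G$ to a *critic*, allow each unlimited computation, and ask:

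> *How many bits must the actor and the critic exchange to learn a near-optimal policy?*

The answer changes between two and three actions.

- **Two actions (Section 4).** Our algorithm DUET uses polynomially many episodes and bits under arbitrary stochastic hidden dynamics. It needs no decoder class, completeness, reachability, action gap or resets.
- **Three or more actions (Section 5).** With $K\ge3$ actions, horizon $H$ and classes of size $N$, every algorithm needs $(3K/8)^{H-2}$ episodes or $N/128$ bits. Up to polynomial overhead, one must either explore uniformly or enumerate a class.

## 2 Related Work

The setting is due to Krishnamurthy et al. [2] and Jiang et al. [3], and the closest work is [1]. Later oracle-based algorithms handle stochastic dynamics with additional resources, such as a class containing the true decoder or features [4–6], or resets [7]. We know of no earlier polynomial guarantee for stochastic hidden dynamics that assumes only realizability and avoids a joint search.

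Golowich et al. [8] prove, under cryptographic assumptions, that a regression oracle does not suffice for RL with rich observations. Rohatgi and Foster [9] show that a two-context regression oracle suffices for exploration, given a decoder class. Our lower bound is unconditional. It cannot be circumvented by strengthening the oracles, as long as each sees one class.

Our hard instance uses random decoders and cancellation between geometrically decreasing signals. Both ideas appear in lower bounds for policy learning [10–12], where the learner has no value class. Here the learner has one, so the problem is statistically easy and the signal must be hidden from each party separately. The final step adapts standard arguments for set disjointness [15, 16]. Earlier work on communication in learning divides the examples [13] or the features [14] between the parties, whereas we divide the function classes.

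DUET borrows model auditing from weak regularity and multicalibration [17, 18] and from witnessed model misfit [19]. It also uses discriminator-driven feature learning [5, 6], optimistic value iteration [20] and policy covers [21]. The new ingredient is the inequality in Section 4.1, which shows that separate audits suffice with two actions.

## 3 Setting and Background

An episode has $H$ levels. Level $h$ has a set $\mathcal S_h$ of at most $M$ hidden states, and there are $K$ actions. The process starts at $s_1\sim\Gamma_1$. At level $h$ the learner sees $x_h\sim O_{s_h}$, chooses $a_h$, receives $r_h\sim R(x_h,a_h)$, and moves to $s_{h+1}\sim\Gamma(\cdot\mid s_h,a_h)$.

Each observation determines its level and its hidden state, but the map to hidden states is unknown. Rewards are nonnegative and sum to at most one. We discard states that no policy reaches, and write $\bar r(x,a)$ for the mean reward. The optimal value function satisfies

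$$g^\star(x)=\max_a\big\{\bar r(x,a)+\mathbf E[g^\star(x')\mid x,a]\big\},$$

and $\pi^\star$ is a policy attaining this maximum at every $x$. We write $V^\pi$ for the expected return of $\pi$, and $V^\star=V^{\pi^\star}$.

### 3.1 Function Classes and Decoupled Algorithms

We assume *realizability*: $\pi^\star\in\Pi$ and $g^\star\in\mathcal G$, where $\Pi$ is a finite class of policies and $\mathcal G$ is a finite class of $[0,1]$-valued functions.

**Definition (Decoupled algorithm).** A decoupled algorithm is a communication protocol between an actor, who knows $\Pi$, and a critic, who knows $\mathcal G$.

- Both know $M,K,H,\epsilon$ and bounds on the class sizes. They share random coins.
- All observations, rewards and messages are public. Each action is a function of the public record.
- The last episode is the *deployment* episode. The parties' behavior in it defines the output policy $\hat\pi$.

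The algorithm is *$\epsilon$-PAC* if $V^{\hat\pi}\ge V^\star-\epsilon$ with probability at least $2/3$ on every realizable instance. We count episodes and bits in the worst case, including deployment.

An algorithm whose oracles each access one class is decoupled. The owner of a class answers calls to it, names a returned function by its index, and evaluates that function on request. VALOR is of this form.

## 4 DUET: A Decoupled Algorithm for Two Actions

Let the actions be $\{0,1\}$. DUET (Decoupled Upper Estimates with Tests) runs optimistic value iteration on a model built from public features. Each party then audits the model using its own class. A failed audit supplies new features.

For a large absolute constant $c_0$, set

$$Z=\lceil c_0MH/\epsilon\rceil,\qquad T=Z^3,\qquad \kappa=Z^{-3},\qquad \eta=Z^{-9},\qquad \gamma=Z^{-39}.$$

We append a level $H+1$ with one state, one observation and value zero.

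A *roll-in* is a distribution $d$ on $\mathcal S_h$, which we identify with the induced law of $x_h$. We write $d\circ\sigma$ for the roll-in after one more step of $\sigma$. The parties store a roll-in as a randomized procedure for choosing the first $h-1$ actions.

**Algorithm 1: Main algorithm DUET**

1. For each $h$ and $s\in\mathcal S_h$, set $\omega_h(s)=2^{-Z}+\mathbf P[s_h=s\mid\text{uniform actions}]$.
2. In each of $Z^2$ *epochs*:
   1. Set $\mu_h=\omega_h/\sum_s\omega_h(s)$. Reset each feature vector $\phi_h$ to the constant function $1$.
   2. Run and audit passes (Algorithm 2) until one is accepted or $2Z^{93}$ are rejected.
   3. Select the accepted pass. If there is none, select a uniformly random pass of this epoch.
   4. Store the policies $\sigma^1,\dots,\sigma^T$ of the selected pass. Add $\nu_h$ to $\omega_h$, where $\nu_1=\Gamma_1$ and $\nu_{h+1}=\frac1T\sum_td_h^t\circ\mathrm{Unif}$.
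3. Estimate each stored policy's return to within $\epsilon/4$, and deploy the best.

The term $2^{-Z}$ exists only to give $\mu_h$ full support in the analysis. The parties omit it when sampling.

**Algorithm 2: Subroutine: one pass**

Set $U_h^0\equiv Z$ for $h\le H$, and $U_{H+1}^t\equiv0$ for all $t$. For $t=1,\dots,T$, and within each round for $h=1,\dots,H$:

1. Set $d_h^t=(1-\kappa)\,d_{h-1}^t\circ\sigma_{h-1}^t+\kappa\mu_h$, where $d_0^t\circ\sigma_0^t$ means $\Gamma_1$.
2. Fit a model $(\tilde\rho,\hat m_a,\hat k_a)$ for $d_h^t$, as described below. Put $\hat\rho=\max(\kappa,\tilde\rho)$.
3. Compute an estimate $z_a$ of $\hat m_a+\hat P_aU_{h+1}^{t-1}+b_a$, with bonus $b_a(x)=\eta\|\hat k_a(x,\cdot)\|$.
4. Set
$$\sigma_h^t=\arg\max_az_a,\qquad B_h^t=\Big(1+\frac1Z\Big)\frac{\max(z_0,z_1,0)}{\hat\rho},\qquad U_h^t=\min(U_h^{t-1},B_h^t).$$

**Details of the model.** Inner products and norms at level $h$ are taken under $\mu_h$. For a roll-in $d$ and observations $x,x'$ with hidden states $s,s'$, define

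$$\rho(x)=\frac{d(s)}{\mu_h(s)},\qquad m_a(x)=\rho(x)\bar r(x,a),\qquad k_a(x,x')=\rho(x)\frac{\Gamma(s'\mid s,a)}{\mu_{h+1}(s')}.$$

Let $P_af'(x)=\langle k_a(x,\cdot),f'\rangle$. These functions are unknown, but their inner products can be estimated:

$$\langle f,\rho\rangle=\mathbf E_df(x),\quad \langle f,m_a\rangle=\mathbf E_d[f(x)r\mid a],\quad \langle f,P_af'\rangle=\mathbf E_d[f(x)f'(x')\mid a].\tag{1}$$

Let $S_hy=\phi_h^\top(I+\mathbf E_{\mu_h}\phi_h\phi_h^\top)^{-1}\langle\phi_h,y\rangle$ denote ridge regression on the features. The functions $\tilde\rho$, $\hat m_a$ and $\hat k_a$ are the plug-in estimates of $S_h\rho$, $S_hm_a$ and $(S_h\otimes S_{h+1})k_a$. The operator $\hat P_a$ has kernel $\hat k_a$. Every estimate uses fresh episodes.

**Details of the audit.** The critic first rounds its functions down to multiples of $\gamma$. Let $n$ be the largest current number of features at any level.

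A *test* at level $h$ is a function computed by a straight-line program of length at most $100Tn^2$, with output clipped to $[-1,1]$. The program may use real constants, arithmetic (with $y/0=0$), maxima, minima and comparisons. Its inputs are:

- the features $\phi_h(x)$;
- the values $\hat\rho(x)$ and $z_a(x)$ from all $T$ rounds at level $h$;
- the value at $x$ of one member of the auditor's class.

A test that ignores the last input is *public*, and is available to both parties.

For every $t,h,a$, each party considers all tests $f,f'$ at levels $h,h+1$ that use a common member of its class. It estimates the *discrepancies*

$$|\langle f,\rho-\tilde\rho\rangle|,\qquad|\langle f,m_a-\hat m_a\rangle|,\qquad|\langle f,(P_a-\hat P_a)f'\rangle|.\tag{2}$$

The pass is accepted if no estimate exceeds $3\gamma/4$.

Otherwise one objecting party *publishes* an offending member: it sends that member's values on the audit data and on all future observations. Both parties then find offending tests $f,f'$ for this member by a fixed rule, and append them to $\phi_h,\phi_{h+1}$.

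### 4.1 What is special about two actions?

We explain the idea informally. Lemma 7 gives the precise statement.

Neither party can test a correlation between $\pi^\star(x)$ and $g^\star(x')$. The critic's audit does yield a decomposition $g^\star=\ell+u$, where $\ell$ is a function of the public features and $u\ge0$. The actor's audit controls the effect of $\pi^\star$ on $\ell$. Its effect on $u$ is unknown, but is at most the sum of the effects of all $K$ actions. Conditionally on the public features, this gives

$$\mathbf E\,g^\star(x)\ \le\ \max_a\mathbf E[r+g^\star(x')\mid a]+(K-1)\max_a\mathbf E[u(x')\mid a].$$

The first term is at most $\ell(x)$. Hence

$$\mathbf E\,u(x)\le(K-1)\max_a\mathbf E[u(x')\mid a].$$

When $K=2$ there is no amplification, and $u$ satisfies a Bellman inequality of its own. Value iteration initialized at $Z$ then dominates both $g^\star$ and $Zu$. Inflating each backup by a factor $1+1/Z$ pays for the correlation that neither party can see.

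### 4.2 Communication and Sample Complexity of DUET

**Theorem 1 (PAC bound of DUET).** *Let $K=2$ and $\epsilon\in(0,1)$. DUET is an $\epsilon$-PAC decoupled algorithm. It uses at most*

$$\mathrm{poly}(M,H,1/\epsilon)\cdot\log(2|\Pi||\mathcal G|)$$

*episodes and bits. It publishes at most $\mathrm{poly}(M,H,1/\epsilon)$ members of the two classes.*

The proof is in Appendix B. The exponents are large and we have not optimized them. Each audit is a nonconvex search involving one class, and we do not claim that it reduces to the three oracles of [1].

## 5 Decoupled PAC RL with Three or More Actions

One might try to encode three actions by two binary choices. The intermediate states would then have values that are maxima of $Q^\star$ over subsets of actions, and $\mathcal G$ need not contain these. The next result shows that no other reduction works.

### 5.1 Decoupling Requires Enumeration

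**Theorem 2.** *Let $K\ge3$, $H\ge3$, $N\ge1$ and $\epsilon\le1/(1000H^2)$. Consider a decoupled algorithm that is $\epsilon$-PAC for $M=7K+2$ and $|\Pi|,|\mathcal G|\le N$. It uses at least $(3K/8)^{H-2}$ episodes or at least $N/128$ bits. This holds even when observations have $O(H\log K)$ bits.*

**Proof Sketch of Theorem 2.** Each hidden state has a random correct action. Let $e_h$ indicate that this action is played. The optimal value is determined by a hidden bit $b_h$. Thus $\pi^\star$ reveals the sequence $e$, and $g^\star$ reveals the sequence $b$.

We design the dynamics so that, under uniform actions, $e$ is independent of the reward. The bits $b_h$ are also independent of each other and of the reward. These statements hold up to an event of probability at most $(8/(3K))^{H-3}$. Each party therefore sees its true function as one among $N$ random decoys.

Only the correlation between $e$ and $b$ distinguishes the true pair. A short conversation carries little information about a typical member of either class, so it cannot locate this pair. Appendix C gives the full proof.

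### 5.2 Consequences for Oracle Efficiency

Call an oracle *one-class* if it has access to only one of $\Pi$ and $\mathcal G$. It may perform any computation on that class and its query. It returns either polynomially many bits or a member of the class, which can then be evaluated at chosen points.

**Corollary 3.** *For $K=3$ and $M=23$, no algorithm that accesses the classes only through one-class oracles is $\epsilon$-PAC with $\mathrm{poly}(H,1/\epsilon,\log|\Pi||\mathcal G|)$ episodes, oracle calls and evaluations.*

*Proof.* Take the instances of Theorem 2 with $N=2^H$. Naming a member costs $H$ bits. An evaluation costs at most two bits, since at each observation all members of $\mathcal G$ take one of two known values. The algorithm would therefore be decoupled with polynomial cost. ∎

This covers classification, linear programming and least squares. It also covers multi-context regression and min-max problems over either class.

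Both alternatives in Theorem 2 are attainable up to polynomial overhead. With $O(K^H\epsilon^{-2}\log(2N))$ uniformly random episodes, the actor can learn alone by importance sampling [22]. Alternatively, the actor can send every policy's action at every observation. The critic then runs OLIVE [3] with polynomially many episodes and $N$ times polynomially many bits.

## 6 Conclusion

Under realizability and stochastic hidden dynamics, policy search and value search can be separated at polynomial cost exactly when there are at most two actions. With three actions, an efficient oracle-based algorithm needs a further assumption or an oracle that sees both classes. Our lower bound uses accuracy of order $H^{-2}$, and we have not determined the cost at constant accuracy.

# Appendices

## A Additional Notation and Definitions

We write $y=y_+-y_-$ for positive and negative parts, and $\mathrm{clip}(y)=\min(1,y_+)$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L_2(\mu_h)$ and $L_1(\mu_h)$. Kernels are normed under $\mu_h\otimes\mu_{h+1}$. A function is *linear* if it equals $c^\top\phi_h$ for some vector $c$.

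We drop the indices $t,h$ when they are fixed, and a prime denotes level $h+1$. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$.

A pass is *accurate* if:

- every fitted function is uniformly within $\gamma/4$ of its ridge target;
- every $z_a$ is uniformly within $\gamma$ of its target;
- every discrepancy is estimated to within $\gamma/4$.

A pass is *covered* if its distributions $\nu_h$ satisfy $\nu_h\le\omega_h$ pointwise for all $h$. It is *good* if it is accurate, covered and accepted. The parties do not need to recognize these properties.

## B Analysis of DUET

### B.1 Concentration Results

**Lemma 4.** *With $Z^{O(1)}\log(2|\Pi||\mathcal G|)$ episodes in total, all passes are accurate with probability at least $0.9$.*

*Proof.* There are at most $2Z^{95}$ passes, so there are $Z^{O(1)}$ features, each bounded by one. On positive semidefinite matrices, $G\mapsto(I+G)^{-1}$ is bounded by one and is 1-Lipschitz in operator norm.

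Every required quantity is therefore a $Z^{O(1)}$-Lipschitz function of $Z^{O(1)}$ expectations of $[-1,1]$-valued variables, uniformly in $x$. The one exception is the bonus, which is the square root of such a function. It suffices to estimate all these expectations to a suitable accuracy $\xi=Z^{-O(1)}$.

Omitting the term $2^{-Z}$ changes a level-$h$ roll-in by at most $hM2^{-Z}$ in total variation, by induction on $h$. For large $c_0$ the resulting bias is below $\xi/2$.

Hoeffding's inequality handles the fits and the $z_a$. For the audit we use two standard facts [23].

- A binary class with $p$ real parameters, computed with $L$ arithmetic operations and comparisons, has VC dimension $O(pL)$. This is the Goldberg–Jerrum bound [23, Theorem 8.4].
- For a $[-1,1]$-valued class of pseudo-dimension $D$, a sample of size $O(\xi^{-2}(D\log(1/\xi)+\log(1/\delta)))$ estimates all means to within $\xi$ with probability $1-\delta$.

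Fix a member and the shapes of two programs. By the first fact, the resulting integrands have pseudo-dimension $Z^{O(1)}$. There are $\exp(Z^{O(1)})$ shapes, and the tests are fixed before the audit data are drawn. A union bound over shapes, members and passes completes the proof. ∎

### B.2 Bound on Rejected Passes

During an epoch, $\omega_h$ has total mass at most $Z^2+1$. In a covered pass, therefore, $\sum_ad_h^t\circ a\le2T\nu_{h+1}\le2T(Z^2+1)\mu_{h+1}$. Also $\Gamma_1\le(Z^2+1)\mu_1$. It follows that

$$d_h^t\le Z^6\mu_h,\qquad d_h^t\circ a\le Z^6\mu_{h+1}.$$

In particular, $\|k_a\|^2\le Z^6\sum_{s'}(d\circ a)(s')/\mu_{h+1}(s')\le MZ^{12}$. Thus

$$\|\rho\|,\ \|m_a\|,\ \|k_a\|\le Z^7,\qquad\|P_af'\|_1\le Z^6\|f'\|_1.\tag{3}$$

**Lemma 5.** *In each epoch, at most $Z^{93}$ passes are accurate, covered and rejected.*

*Proof.* Let $R_h=I-S_h=(I+\sum_j\phi_{h,j}\otimes\phi_{h,j})^{-1}$, as an operator on $L_2(\mu_h)$. Both $R_h$ and $S_h$ are positive contractions.

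Let $J_h$ be the orthogonal projection onto the span of the functions $\mathbf 1_s$ and $\mathbf 1_s\bar r(\cdot,a)$, where $\mathbf 1_s$ indicates the observations of $s\in\mathcal S_h$. Its rank is at most $3M$, so

$$\Psi=\sum_h\operatorname{tr}(J_hR_h)\in[0,\,3M(H+1)].$$

Appending a test $f$ subtracts $(Rf\otimes Rf)/(1+\langle f,Rf\rangle)$ from $R$. This decreases $\Psi$ by at least $\|JRf\|^2/2$.

In an accurate rejected pass, the offending discrepancy exceeds $\gamma/2$. It still exceeds $\gamma/4$ when the fit is replaced by its ridge target. After this replacement it is the absolute value of one of

$$\langle Rf,\rho\rangle,\qquad\langle Rf,m_a\rangle,\qquad\langle k_a,\ Rf\otimes f'+Sf\otimes R'f'\rangle.$$

Now $J$ fixes $\rho$ and $m_a$, and $J\otimes J'$ fixes $k_a$. If the pass is covered, (3) gives $\|JRf\|+\|J'R'f'\|\ge\gamma/(4Z^7)$. So $\Psi$ falls by at least $Z^{-92}/128$.

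Since $\Psi$ never increases within an epoch, this happens at most $384M(H+1)Z^{92}\le Z^{93}$ times. ∎

### B.3 Optimism of the Estimated Values

Fix a good pass. All discrepancies (2) are at most $\gamma$. Since $\rho\ge\kappa$ and $m_a\ge0$, the tests $\mathbf 1\{\tilde\rho<\kappa\}$ and $\mathbf 1\{\hat m_a<0\}$ give $\|\hat\rho-\tilde\rho\|_1\le\gamma$ and

$$\|(\hat m_a)_-\|_1\le\gamma,\qquad|\langle f,\rho-\hat\rho\rangle|\le2\gamma\ \text{ for every test }f.\tag{4}$$

Let $g$ be the rounded version of $g^\star$. The Bellman equation gives

$$m_a+P_ag'\le\rho g+\gamma\rho\ \text{ for both }a,\qquad\rho g\le m_a+P_ag'+\gamma\rho\ \text{ where }\pi^\star=a.\tag{5}$$

Define

$$q_{h,a}^t=\hat m_{h,a}^t+\hat P_{h,a}^tg_{h+1},\qquad\ell_h=\mathrm{clip}\Big(\max_{t,a}\frac{q_{h,a}^t}{\hat\rho_h^t}\Big),\qquad u_h=g_h-\ell_h,$$

with $\ell_{H+1}=u_{H+1}=0$. Each $q_{h,a}^t$ is linear. Hence $\ell_h$ is a public test, although neither party knows its coefficients. The functions $g_h$ and $u_h$ are tests of the critic.

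**Lemma 6 (A public lower bound on the value).** *For all $t,h,a$,*

$$\|(q_a-\hat\rho\ell)_+\|_1\le5\gamma\qquad\text{and}\qquad\|u_-\|_1\le10Z^6\gamma.$$

*Proof.* Let $f=\mathbf 1\{q_a>\hat\rho g\}$. Both $f$ and $fg$ are tests of the critic. By the audit, (4) and (5),

$$\|(q_a-\hat\rho g)_+\|_1=\langle f,q_a-\hat\rho g\rangle\le\langle f,m_a+P_ag'-\rho g\rangle+4\gamma\le5\gamma.$$

The first claim follows because $\hat\rho\ell\ge\min(\hat\rho g,q_a)$. For the second, use $u_-\le\kappa^{-1}\sum_{t,a}(q_a^t-\hat\rho^tg)_+$ and $T/\kappa=Z^6$. ∎

The next lemma is where the restriction to two actions matters.

**Lemma 7 (Two-action inequality).** *Fix $t,h$ and put $v_a=\hat P_au'$. Let $w$ be a $[0,1]$-valued public test of length at most $100Tn^2-2$. Then*

$$\langle w,\hat\rho g\rangle\le\big\langle w,\ \max_aq_a+\max_av_a\big\rangle+O(Z^{12}\gamma).$$

*Proof.* The function $wg$ is a test of the critic, and $w_a=w\mathbf 1\{\pi^\star=a\}$ is a test of the actor. By (4) and (5),

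$$\langle w,\hat\rho g\rangle\le\sum_a\langle w_a,m_a+P_a\ell'\rangle+\sum_a\langle w_a,P_au'\rangle+3\gamma.$$

Since $\ell'$ is public, the actor's audit gives

$$\langle w_a,m_a+P_a\ell'\rangle\le\langle w_a,q_a-v_a\rangle+2\gamma.$$

For the second sum, use $0\le w-w_a\le1$ and the positivity of $P_a$. Then apply the critic's audit, (3) and Lemma 6:

$$\langle w_a,P_au'\rangle\le\langle w,P_au'\rangle+\|P_a(u'_-)\|_1\le\langle w,v_a\rangle+\gamma+10Z^{12}\gamma.$$

Add these bounds. Where $\pi^\star=a$, the coefficient of $w$ is

$$q_a-v_a+v_0+v_1=q_a+v_{1-a},$$

which is at most the sum of the two maxima. ∎

**Proposition 8 (Optimism).** *For all $h\le H+1$, $0\le t\le T$, linear $y$, and $F\in\{g_h,Zu_h\}$,*

$$\langle\mathrm{clip}(y),\ F-U_h^t\rangle\le Z^{-19}.$$

*Proof.* We use backward induction on $h$. At level $H+1$, both $F$ and $U$ vanish. Assume the claim at level $h+1$, and fix a round $t\ge1$. Let $D=F'-U_{h+1}^{t-1}$ with $F'\in\{g',Zu'\}$. Then $-2Z\le D\le Z$.

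*Step 1: unbounded weights.* For linear $y$ at level $h+1$ and $\theta>0$, we have

$$y_+=\theta\,\mathrm{clip}(y/\theta)+(y-\theta)_+,\qquad(y-\theta)_+\le y^2/(4\theta).$$

The induction hypothesis therefore gives

$$\langle y_+,D\rangle\le\inf_{\theta>0}\Big(\theta Z^{-19}+\frac{Z\|y\|^2}{4\theta}\Big)=\eta\|y\|.$$

*Step 2: the bonus absorbs the inherited error.* Let $f=\mathbf 1\{\hat P_aD>b_a\}$. This is a public test, because $\hat P_aD$ is linear and $b_a^2$ is a quadratic form in $\phi_h$.

Let $y=\hat P_a^*f$, which is linear at level $h+1$. Minkowski's inequality gives $\eta\|y\|\le\langle f,b_a\rangle$. The audit and the positivity of $P_a$ give

$$\|y_-\|_1=-\langle f,\hat P_a\mathbf 1\{y<0\}\rangle\le\gamma.$$

By Step 1,

$$\|(\hat P_aD-b_a)_+\|_1=\langle y,D\rangle-\langle f,b_a\rangle\le2Z\gamma.$$

Apply this to both choices of $F'$. With the accuracy of $z_a$ and (4), we obtain

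$$\|(q_a-z_a)_+\|_1=O(Z\gamma),\qquad\|(Zv_a-z_a)_+\|_1=O(Z\gamma).\tag{6}$$

*Step 3: one backup.* Let $w$ be as in Lemma 7, and let $z=\max_az_a$. That lemma and (6) give

$$\langle w,\hat\rho g\rangle\le(1+1/Z)\langle w,z\rangle+O(Z^{12}\gamma).$$

Lemma 6 gives $\langle w,\hat\rho\ell\rangle\ge\langle w,\max_aq_a\rangle-10\gamma$. Subtract this from the inequality of Lemma 7, multiply by $Z$, and use (6):

$$\langle w,\hat\rho Zu\rangle\le\langle w,z\rangle+O(Z^{13}\gamma).$$

So for both choices of $F$, and in every round,

$$\langle w\hat\rho,\ F-B_h^t\rangle\le O(Z^{13}\gamma).\tag{7}$$

*Step 4: the running minimum.* We have $U_h^t=\min(Z,B_h^1,\dots,B_h^t)$. Partition the observations into sets $A_0,\dots,A_t$ according to the first term attaining the minimum. On $A_0$ we have $F\le Z=U_h^t$.

For $i\ge1$ and linear $y$ at level $h$, the function $w=\kappa\,\mathrm{clip}(y)\mathbf 1_{A_i}/\hat\rho_h^i$ meets the conditions of Lemma 7. Apply (7) for round $i$ to this $w$, divide by $\kappa$, and sum over $i$:

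$$\langle\mathrm{clip}(y),F-U_h^t\rangle\le(T/\kappa)\cdot O(Z^{13}\gamma)=O(Z^{-20})\le Z^{-19}.\qquad∎$$

### B.4 Policy Performance

**Proposition 9.** *A good pass contains a policy $\sigma^t$ with $V^{\sigma^t}\ge V^\star-\epsilon/2$.*

*Proof.* Put $\Delta_h^t=\mathbf E_{d_h^t}[U_h^{t-1}-U_h^t]$. For each hidden state, $\mathbf E_{x\sim O_s}U_h^t(x)$ is nonincreasing in $t$ and lies in $[0,Z]$. Hence $\sum_{t,h}\Delta_h^t\le HMZ$, and some round $t$ has $\sum_h\Delta_h^t\le1/Z$. Fix this round. Let $G_h=\mathbf E_{d_h^t}U_h^t$, with $G_{H+1}=\Delta_{H+1}^t=0$.

Let $f_a=\mathbf 1\{\sigma_h^t=a,\ z_a>0\}$. Applying (4) to the test $U_h^t/Z$ and using $U_h^t\le B_h^t$ gives

$$G_h\le(1+1/Z)\sum_a\langle f_a,z_a\rangle+2Z\gamma.$$

Ridge regression is a contraction, so (3) gives $\|b_a\|_1\le\eta\|\hat k_a\|=O(Z^{-2})$. Apply the audit to $f_a$ and $U_{h+1}^{t-1}/Z$. By (1) and the nonnegativity of $r$ and $U$,

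$$\sum_a\langle f_a,z_a\rangle\le\mathbf E_{d_h^t}\big[r+U_{h+1}^{t-1}(x')\mid\sigma_h^t\big]+O(Z^{-2}).$$

The roll-ins $d_h^t\circ\sigma_h^t$ and $d_{h+1}^t$ are within $\kappa$ in total variation. Therefore

$$G_h\le(1+1/Z)\Big(\mathbf E_{d_h^t}[r\mid\sigma_h^t]+G_{h+1}+\Delta_{h+1}^t+O(Z^{-2})\Big).$$

Moreover, $d_h^t$ is within $h\kappa$ of the law of $s_h$ under $\sigma^t$. Unrolling the recursion gives $G_1\le V^{\sigma^t}+O(H/Z)$.

Finally, $\mu_1$ and $d_1^t$ are both within $M2^{-Z}$ of $\Gamma_1$. Proposition 8 with $y=1$ and $F=g_1$ gives $V^\star\le G_1+O(1/Z)$. For large $c_0$, the total error $O(H/Z)$ is at most $\epsilon/2$. ∎

### B.5 Meta-Algorithm Analysis and Proof of Theorem 1

Call an epoch *stalled* if all its passes are accurate but none is good. If a stalled epoch has an accepted pass, that pass is uncovered and is selected. Otherwise, by Lemma 5, at least half of its passes are uncovered. In either case, an uncovered pass is selected with conditional probability at least $1/2$.

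Selecting an uncovered pass at least doubles some $\omega_h(s)$. These numbers stay in $[2^{-Z},Z^2+2]$. So there are at most $2Z\cdot M(H+1)\le4Z^2/c_0$ such selections, and the expected number of stalled epochs is at most $8Z^2/c_0$. By Markov's inequality, all $Z^2$ epochs are stalled with probability at most $8/c_0$.

Together with Lemma 4, this shows that a good pass is selected with probability at least $0.9-8/c_0$. By Proposition 9, an $\epsilon/2$-optimal policy is then stored. The final estimates are all accurate with probability at least $0.9$, using $Z^{O(1)}$ further episodes. For large $c_0$, the deployed policy is thus $\epsilon$-optimal with probability at least $2/3$.

Lemma 4 bounds the number of episodes. At most $2Z^{95}$ members are published, and each costs $O(\log Z)$ bits per observation. The only other messages are the audit verdicts. Every feature and every policy can be evaluated from the public record. ∎

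## C Communication Lower Bound

Notation in this appendix is independent of Appendix B. Let $n=H-1$.

### C.1 The Core Process

Set $\beta_1=q_1=0$ and $\lambda_1=1/(48n)$. For $1\le h<n$, define

$$\beta_{h+1}=\frac{\beta_h+\lambda_h}K,\qquad\lambda_{h+1}=\frac53\beta_{h+1},\qquad q_{h+1}=\frac{q_h+\lambda_h}{1-q_h-\lambda_h}.$$

For $h\ge2$ this gives

$$\beta_h=\frac1{48nK}\Big(\frac8{3K}\Big)^{h-2}.\tag{8}$$

Since $K\ge3$, the sequence $\lambda_h$ decreases and $\sum_h\lambda_h\le6\lambda_1$. Using $y/(1-y)\le y+2y^2$ for $0\le y\le1/2$, induction gives

$$q_h+\lambda_h\le6\lambda_1+2n(12\lambda_1)^2=12\lambda_1<1/2.$$

Also $\beta_h\le\lambda_1\le q_h$ for $h\ge2$.

**States.** There are seven core states $v$. One is $\bot$. Each of the others consists of a type in $\{\mathsf{new},\mathsf{old},\mathsf{none}\}$ and a bit $u$. Let $b=1$ if the type is new or old, and $b=0$ otherwise. At $\bot$ we set $b=u=0$. Level 1 has only the state $\bot$.

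**Transitions.** A move is right ($e=1$) or wrong ($e=0$). A wrong move leads to $\bot$. After a right move at level $h<n$, put $y=\lambda_h+q_hu$. The next type is new, old or none with probabilities $\lambda_h$, $q_hu$ and $1-y$. Then $u'=1$ with probability

$$\frac{\beta_{h+1}}{q_{h+1}}\ \text{ if }b'=1,\qquad\frac{y(1-\beta_{h+1})}{(1-y)q_{h+1}}\ \text{ if }b'=0.$$

Both numbers lie in $[0,1]$, the second because $y/(1-y)\le q_{h+1}$. By construction,

$$\mathbf E[b'\mid v,e=1]=y=q_{h+1}\mathbf E[u'\mid v,e=1].\tag{9}$$

**Payoffs.** Set $\psi_1=0$ and $\psi_n=b$ for both moves. For $1<h<n$, set

$$\psi_h(v,1)=b-q_hu,\qquad\psi_h(v,0)=c_h\Big(\mathbf 1\{v\ne\bot\}-\frac{\mathbf 1\{v\text{ is new}\}}{\lambda_{h-1}}\Big),$$

where

$$c_h=\frac{K\beta_h(1-\beta_h)}{(K-1)(1-K\beta_h)}.$$

Since $K\beta_h\le1/48$, we have $0\le c_h\le\frac32\cdot\frac{48}{47}\beta_h\le\lambda_h\le\lambda_{h-1}$. All payoffs therefore lie in $[-1,1]$.

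**Lemma 10 (Optimal values).** *Let $m_h=\sum_{i=h}^{n-1}\lambda_i$. The optimal expected total payoff from level $h$ is $m_h+b$, and the right move is always optimal. A wrong first move loses $\lambda_1$.*

*Proof.* The claim holds at level $n$. At level $h<n$, by induction and (9), the right move yields $(b-q_hu)+m_{h+1}+y=m_h+b$. The wrong move yields at most $\lambda_h+m_{h+1}=m_h$. At level 1 it yields $m_2=m_1-\lambda_1$. ∎

**Lemma 11 (Neither party sees a signal).**

*(a) For every fixed sequence $e_{1:h}$ with $h<n$, the expected payoff at level $h$ is zero.*

*(b) Suppose the moves are independent $\mathrm{Ber}(1/K)$ variables. Then $b_1,\dots,b_n$ are independent with means $\beta_h$, and $\mathbf E[\psi_h\mid b_{1:h}]=0$ for $h<n$.*

*Proof.* The payoff claims are trivial for $h=1$.

(a) If $e_{h-1}=0$, then $v_h=\bot$ and both payoffs vanish. If $e_{h-1}=1$, the right payoff has mean zero by (9). So does the wrong payoff, since $v_h\ne\bot$ and $v_h$ is new with probability $\lambda_{h-1}$.

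(b) We prove three statements by induction:

- $v_h$ is independent of $b_{1:h-1}$;
- $u_h$ is independent of $b_h$;
- $\mathbf Eb_h=\beta_h=q_h\mathbf Eu_h$.

They hold at level 1. The first two imply that $u_h$ is independent of $b_{1:h}$. Since $v_{h+1}$ depends only on $u_h$, $e_h$ and fresh randomness, it is also independent of $b_{1:h}$. By (9),

$$\mathbf Eb_{h+1}=q_{h+1}\mathbf Eu_{h+1}=(\lambda_h+\beta_h)/K=\beta_{h+1}.$$

Finally, $\mathbf P[u_{h+1}=1\mid b_{h+1}=1]=\beta_{h+1}/q_{h+1}=\mathbf Eu_{h+1}$. This completes the induction and shows that the bits $b_h$ are independent.

By the first statement, it remains to show that $\mathbf E[\psi_h\mid b_h]=0$. Part (a) gives $\mathbf E\psi_h=0$. The state is new with probability $\lambda_{h-1}/K$, so the choice of $c_h$ gives

$$\mathbf E[\psi_hb_h]=\frac1K\beta_h(1-\beta_h)+\frac{K-1}Kc_h\Big(\beta_h-\frac1K\Big)=0.\qquad∎$$

### C.2 The Environment and the Function Classes

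**Hidden dynamics.** A *running* state at level $h\le n$ is a pair $(v,a^\star)$. Here $a^\star$ is drawn afresh and uniformly from $\mathbb Z_K$. The move is right exactly when the action equals $a^\star$.

After the action, the process stops with probability $1/(n-h+1)$. Otherwise it follows the core transition. The stopping level $\tau$ is thus uniform on $[n]$.

On stopping, the process enters the state *win* with probability $(1+\psi_h)/2$, and the state *idle* otherwise. The state win pays reward 1 and leads to idle, which is absorbing. These two states are observed directly, and there are no other rewards. Each level has at most $7K+2$ states.

By Lemma 10 and backward induction, $a^\star$ is optimal and a running state has value

$$\frac12+\frac{m_h+b}{2(n-h+1)}.\tag{10}$$

A wrong first action loses $\lambda_1/(2n)=1/(96n^2)>10\epsilon$.

**Observations.** Let $D=100nK^{2H}$ and $Q=48n(3K)^n$, so that each $Q\beta_h$ is an integer. For every $(h,\xi)\in[n]\times[D]$, draw independent uniform *keys*

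$$A_i(h,\xi)\in\mathbb Z_K,\qquad B_j(h,\xi)\in\mathbb Z_Q,\qquad C(h,\xi)\in\mathbb Z_7\qquad(i,j\in[N]).$$

Draw $I,J$ independently and uniformly from $[N]$. These choices fix the instance.

To emit from $(v,a^\star)$, draw a uniform *tag* $\xi\in[D]$. Draw $\zeta$ uniformly from $\{0,\dots,Q\beta_h-1\}$ if $b=1$, and from the rest of $\mathbb Z_Q$ if $b=0$. Identify the core states with $\mathbb Z_7$, and output

$$x=(h,\xi,o_1,o_2,o_3)=\big(h,\ \xi,\ a^\star-A_I(h,\xi),\ \zeta-B_J(h,\xi),\ v-C(h,\xi)\big).$$

The observation has $O(H\log K)$ bits, and it determines the hidden state.

**Classes.** Put

$$\pi_i(x)=o_1+A_i(h,\xi),\qquad b^j(x)=\mathbf 1\big\{(o_2+B_j(h,\xi))\bmod Q<Q\beta_h\big\}.$$

Let $g_j$ be (10) with $b^j(x)$ in place of $b$. At win and idle, every $g_j$ takes the values 1 and 0 respectively, and every $\pi_i$ plays 0.

Let $\Pi=\{\pi_i\}$ and $\mathcal G=\{g_j\}$. Then $\pi_I$ is optimal and $g_J=g^\star$. We give the actor all the keys $A$ and the critic all the keys $B$.

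### C.3 Proof of Theorem 2

Suppose the algorithm uses at most $E$ episodes and $c$ bits. We may assume $E\le K^H$. Let $p$ be the probability that the first action of the deployment episode is right. An $\epsilon$-optimal policy takes a wrong first action with probability at most $0.1$, so $p\ge\frac23\cdot0.9=0.6$. We will show that

$$p\le\frac1K+E\beta_n+\sqrt{2c/N}+0.01.\tag{11}$$

**Conditioning.** Draw in advance a tag for each episode and level. Except with probability $nE^2/D\le0.01$, no tag repeats within a level. Condition on such tags.

The coordinates $o_3$ are then uniform and independent of all else that the parties see, so we treat them as shared coins. Fix all coins and all keys of unused tags. From now on, $A_i$ and $B_j$ denote the vectors of remaining keys. These vectors are independent and uniform, and the protocol is deterministic. Let $z$ denote its full public record.

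**A null process.** Under the null law $\mathbf P_0$, the coordinates $o_1,o_2$ are uniform, $\tau$ is uniform, and a fair coin decides the win. All these variables are independent of each other and of the keys.

Each message depends only on its sender's keys and the earlier record. Given $z$, the pair $(A,B)$ is therefore uniform on a product set. Let $f_i$ and $f'_j$ be the conditional densities of $A_i$ and $B_j$ relative to the uniform law. Let $\delta_i(z)$ and $\delta'_j(z)$ be the corresponding total variation distances from uniform.

Under $\mathbf P_0$, only the messages carry information about the keys. Since the $A_i$ are independent, their mutual informations with $z$ satisfy $\sum_i\mathrm I(A_i;z)\le\mathrm I(A;z)\le c\ln2$. The same holds for $B$. Pinsker's and Jensen's inequalities give

$$\frac1N\sum_i\mathbf E_0\delta_i+\frac1N\sum_j\mathbf E_0\delta'_j\le\sqrt{2c/N}.\tag{12}$$

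**The likelihood ratio is a coupling.** Fix $(I,J)=(i,j)$ and a record $z$. In each episode, $A_i$ determines the moves $e_{1:\tau}$, and $B_j$ determines the bits $b_{1:\tau}$. Let $Y$ indicate a win, and let $p_h$ be the mass function of $\mathrm{Ber}(\beta_h)$. The likelihood ratio of the true process to the null is the product, over episodes, of

$$\frac{2\,\mathbf P^{e,\tau}[b_{1:\tau},Y]}{\prod_{h\le\tau}p_h(b_h)}.\tag{13}$$

Here $\mathbf P^{e,\tau}$ is the law of the core process run with the fixed moves $e$ and stopped at $\tau$.

Let $L_z(A_i,B_j)$ be the same product with $\psi_n$ replaced by zero. It agrees with the true ratio unless some episode has $\tau=n$ and $b_n=1$. Call $B_j$ *bad* in that case. For fixed $z$, the bad set has uniform measure at most $E\beta_n$.

We now average $L_z$ over each argument, keeping $z$ fixed.

- A uniform $B_j$ makes the bits independent with laws $p_h$. Each factor then averages to $2\mathbf P^{e,\tau}[Y]$, which equals 1 by Lemma 11(a).
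- A uniform $A_i$ makes the moves independent $\mathrm{Ber}(1/K)$ variables. By Lemma 11(b), the numerator of each factor then averages to its denominator.

Different episodes use different keys, so both averages of $L_z$ equal one. Thus $L_z$ is the density of a joint law of $(A_i,B_j)$ whose two marginals are uniform.

**Conclusion.** Let $W$ be the event that the first deployment action is wrong. For fixed $z$, it depends only on $A_i$ and has uniform measure $1-1/K$. Changing measure and discarding the bad set gives

$$\mathbf P_{ij}[W]\ge\mathbf E_{z\sim\mathbf P_0}\,\mathbf E_{L_z}\big[f_i(A_i)\,f'_j(B_j)\,\mathbf 1_W\,\mathbf 1_{\text{not bad}}\big].$$

The integrand is at least $\mathbf 1_W-\mathbf 1_{\text{bad}}-(1-f_i)_+-(1-f'_j)_+$. Each of these terms depends on only one of $A_i$ and $B_j$, so we may compute its expectation under the uniform law. Hence

$$\mathbf P_{ij}[W]\ge1-\frac1K-E\beta_n-\mathbf E_0[\delta_i+\delta'_j].$$

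Averaging over $i,j$, applying (12) and removing the conditioning proves (11).

Since $p\ge0.6$ and $K\ge3$, (11) implies $E\beta_n+\sqrt{2c/N}>1/4$. So either $c\ge N/128$ or, by (8),

$$E\ge\frac1{8\beta_n}=6nK\Big(\frac{3K}8\Big)^{H-3}\ge\Big(\frac{3K}8\Big)^{H-2}.\qquad∎$$
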